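\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\medskip\textsc{#1.}}
\begin{document}

\title{Unshuffling delimited fields without separation assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A chunk-based data format may list its fields in any order, with nothing to mark which field is which. We consider messages made of $M$ independent chunks, one from each of $M$ unknown laws, with visible boundaries but no labels. Suppose the laws belong to a class with an efficient deterministic statistical query learner. We recover all $M$ of them, each to within total variation distance $\eps$, using $\exp(\eps^{-1}\log^{O(1)}(L/\eps))$ messages and time, where $L$ bounds $M$ and the chunk length. The laws may overlap or coincide, and the order may be adversarial. For $M^{-1/3}\le\eps\le1/80$, one-bit chunks already require $\exp(\Theta(\eps^{-1}\log^2M))$ messages, so in that range only the power of the logarithm can be improved. The main tool is a dimension-free moment comparison theorem in the maximum norm, which also applies to mixtures and to synchronization.
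\end{abstract}

\begin{IEEEkeywords}
format reverse engineering, unshuffling, method of moments, Poisson multinomial distributions, synchronization
\end{IEEEkeywords}

\section{\label{sec:Intro}Introduction}

A chunk-based data format lets a writer emit the fields of a message in whatever order is convenient. An analyst who has only a corpus of messages would seem to need a correspondence between their chunks before collecting statistics on any one field. Huntsman \cite{Huntsman} calls this task \emph{unshuffling}. In the model of \cite{Huntsman}, every message contains one instance of each of $M$ chunks, and each symbol of a chunk is either conserved or uniformly random. For random templates, that paper treats $M=2$, and also larger $M$ when the chunks begin with conserved symbols that tell them apart.

Fields need not be so accommodating. Flags, measurements and text may have no conserved symbol, and two fields may produce the same values with slightly different frequencies. Then no single message can be put in order with confidence, while pooling the chunks reveals only their average law. We ask whether the format can be recovered anyway, and at what cost.

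We keep the assumption that a message has one independent chunk of each type. We also assume that chunk boundaries are visible, as they are when chunks have a common known length, length fields or delimiters. This is a restriction relative to \cite{Huntsman}, where boundaries are hidden, and \S\ref{sec:Remarks} shows that it cannot be dropped in our generality. The only remaining assumption is that each field could be learned if it were presented alone, by an efficient deterministic algorithm that uses approximate averages. This covers arbitrary laws on polynomially many values, strings of independent bytes, and Markov chains of bytes.

Under these assumptions we recover \emph{every} field to within total variation distance $\eps$ using
\begin{equation}
\label{eq:Main}
\exp\big(\eps^{-1}\log^{O(1)}(L/\eps)\big)
\end{equation}
messages and time, where $L$ bounds $M$ and the chunk length (Theorem 3). No separation, rank or genericity condition is involved. For large $M$ and $M^{-1/3}\le\eps\le1/80$, the number of messages needed for one-bit fields is $\exp(\Theta(\eps^{-1}\log^2M))$ (Theorem 1). Both the quasipolynomial growth and the factor $\eps^{-1}$ in \eqref{eq:Main} are therefore unavoidable. If distinct laws are known to be at least $\Delta\ge\eps$ apart, that factor becomes $\Delta^{-1}$. We can then also reorder uniformly shuffled messages almost as reliably as someone who knows the format.

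For chunks with $k$ possible values, the histogram of a message has a Poisson multinomial distribution. The algorithms of \cite{DKT,DKS1} learn that distribution in time at least exponential in $k$, and do not recover the individual laws. Learning from bags with known label proportions is studied in \cite{BSR} for a Gaussian cut by a halfspace. The closest tool is due to Diakonikolas and Kane \cite{DK}, who turn moments of $M$ hidden points into a quasipolynomially long list of candidates. Such a list does not say which candidates are present, or how many times. Our main technical result supplies this information. For measures with at most $K$ atoms in a cube of any dimension, sufficiently accurate moments of degree $O(\eps^{-1}\log^{20}K)$ locate all but $3/K$ of the mass to within $\eps$ in every coordinate at once (Theorem 2).

We begin in \S\ref{sec:Bits} with one-bit chunks, where the answer is sharp. The general problem is solved in \S\ref{sec:Chunks}. In \S\ref{sec:Sync} we apply the same method to synchronization and to mixtures. Appendix \ref{sec:Poly} collects standard facts about polynomials.

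\section{\label{sec:Bits}Unshuffling bits}

\subsection{Problem}

Let $M\ge2$ and let $p_1,\dots,p_M$ be probability laws on a finite set $\mathcal X$. A \emph{message} is formed by drawing independent chunks $X_m\sim p_m$ and listing them in some order, which may depend on their values. The chunks of different messages are independent. An \emph{$\eps$-reconstruction} is a list of laws $q_1,\dots,q_M$ such that
\[
\max_m\dtv(p_m,q_{\pi(m)})\le\eps
\]
for some permutation $\pi$ of $[M]:=\{1,\dots,M\}$. The problem is to produce one with probability at least $9/10$. Our algorithms ignore the order within a message, and our lower bounds take it to be uniformly random.

Write $p(\phi)$ for the expectation of $\phi$ under $p$, and $\|\cdot\|$ for the maximum norm. Logarithms without a base are natural. A polynomial has \emph{size} at most $r$ if its degree is at most $r$ and the absolute values of its coefficients sum to at most $e^r$. A \emph{moment of degree $j$} of a measure is the integral of a monomial of degree $j$.

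\subsection{Finding moments}

Given \emph{tests} $\phi_1,\dots,\phi_n:\mathcal X\to[-1,1]$, define
\begin{equation}
\label{eq:Mu}
v(p):=(p(\phi_i))_{i\in[n]},\qquad \mu:=\frac1M\sum_m\delta_{v(p_m)}.
\end{equation}
We never see two chunks that are known to have the same type. Newton's identities give the moments of $\mu$ nonetheless.

\head{Lemma 1}
For $Q\ge1$, any moment of $\mu$ of degree at most $Q$ can be estimated to within $e^{-Q}$, with failure probability at most $e^{-2Q}$, using $\exp(O(Q\log(MQ)))$ messages, operations and evaluations of tests.

\head{Proof}
After repeating and renaming tests, the moment is $M^{-1}\sum_m\prod_{i\le j}p_m(\phi_i)$. For $B\subseteq[j]$ let
\[
D(B):=\mathbb E\sum_{\iota}\prod_{i\in B}\phi_i(X_{\iota(i)}),
\]
where $\iota$ ranges over injections $B\to[M]$. The sum is a symmetric function of the message, bounded by $M^{|B|}$. For commuting variables with $t_i^2=0$, independence gives
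\[
\prod_m\Big(1+\sum_it_ip_m(\phi_i)\Big)=\sum_BD(B)\prod_{i\in B}t_i.
\]
Take logarithms and compare coefficients of $t_1\cdots t_j$ to get
\[
\sum_m\prod_{i\le j}p_m(\phi_i)=\sum_{\mathcal B}(-1)^{j-|\mathcal B|}\frac{(|\mathcal B|-1)!}{(j-1)!}\prod_{B\in\mathcal B}D(B),
\]
where $\mathcal B$ ranges over the at most $j^j$ partitions of $[j]$. If empirical means estimate each $D(B)/M^{|B|}$ to within $\eta$, the error on the right is at most $j^{j+1}M^j\eta$. Hoeffding's inequality finishes the proof. $\Box$

\subsection{Finding biases}

For the rest of this section let $\mathcal X=\{0,1\}$, so that $p_m$ is described by its bias $b_m:=p_m(\{1\})$. Assume that $M$ is sufficiently large and that $M^{-1/3}\le\eps\le1/80$.

\head{Lemma 2}
An $\eps$-reconstruction can be found from $\exp(O(\eps^{-1}\log^2M))$ messages.

\head{Proof}
Appendix \ref{sec:Poly} gives a step polynomial from $t$ to $t+\eps$ with error $1/(10M)$ and size at most $r=O(\eps^{-1}\log M)$. Use Lemma 1 to estimate the moments of degree at most $r$ to within $e^{-r}/(8M)$, and output any biases $b'_m$ consistent with these estimates. The sums of the step polynomial over the two lists differ by at most $1/4$. Since counts are integers,
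\[
|\{m:b'_m\ge t+\eps\}|\le|\{m:b_m>t\}|
\]
for all $t\in[0,1]$, and likewise with the lists exchanged. Thus the sorted lists differ by at most $\eps$ in each entry. $\Box$

\medskip
For the converse, we move one bias across a gap in many small steps. Each step is concealed by a fresh group of other biases.

\head{Lemma 3}
There are two lists of $M$ biases with no common $\eps$-reconstruction whose message laws are at distance $\exp(-\Omega(\eps^{-1}\log^2M))$ in total variation.

\head{Proof}
Put $w:=40\eps\le1/2$, $s:=\lfloor(\log M)/(12w)\rfloor$, and
\[
B(x):=T_s\left(\frac{1+w^2-2x^2}{1-w^2}\right),
\]
where $T_s$ is the Chebyshev polynomial. On each of the \emph{bands} $[-1,-w]$ and $[w,1]$, the polynomial $B$ takes the values $\pm1$ alternately at $s+1$ points. On $[-w,w]$ we have
\[
1\le B\le\left(\frac{1+w}{1-w}\right)^s\le e^{3ws}\le M^{1/4}.
\]
Let $J:=\lceil3M^{1/4}\rceil$ and $a_j:=-w/2+jw/J$. For $0\le j<J$, set $P_j(x):=(x-a_j)B(x)$ and $\kappa_j:=P_j(a_{j+1})\in(0,w/3]$. At the alternation points $|P_j|\ge w/2$. Hence $P_j-\kappa_j$ has $s$ roots in each band, and its remaining root is $a_{j+1}$.

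Start with a multiset consisting of $a_0$, of $J$ copies of the roots of $B$, and of enough copies of $1$ to make $M$ points. At least $M/2$ copies of $1$ are used. At step $j$, replace the roots of $P_j$ by those of $P_j-\kappa_j$. The final multiset contains $w/2$, which is at least $w/2$ from every initial point. Convert points to biases by $b=(3+x)/8\in[1/4,1/2]$. As $w/16>2\eps$, the initial and final lists have no common $\eps$-reconstruction.

A uniformly shuffled message carries the same information as its number of ones, whose generating function is $\prod_m(1+b_m(z-1))$. One step replaces $k:=2s+1$ biases while preserving their first $k-1$ elementary symmetric functions. Their factor in the generating function therefore changes by $c(z-1)^k$, with $|c|\le2^{-k}$. For $|z|=1$ write $t:=|z-1|/2$. Each fair bit contributes a factor of modulus $\sqrt{1-t^2}$, and every other factor has modulus at most $1$. So the whole generating function changes by at most
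\[
t^ke^{-Mt^2/4}\le(2k/M)^{k/2}\le M^{-k/4}.
\]
By Parseval and Cauchy--Schwarz, the $J$ steps together change the law by at most $J\sqrt{M+1}\,M^{-k/4}$. $\Box$

\medskip
A reconstruction algorithm would distinguish these two lists, and total variation is subadditive over independent messages. This gives the first theorem.

\head{Theorem 1}
For sufficiently large $M$ and $M^{-1/3}\le\eps\le1/80$, the worst-case number of messages needed for $\eps$-reconstruction of $M$ one-bit chunks is $\exp(\Theta(\eps^{-1}\log^2M))$. $\Box$

\subsection{Remarks}

A lower bound of $2^{\Omega(1/\eps)}$ for this problem, also based on Chebyshev polynomials, appears in \cite{DKS2}. Lemma 2 is in the spirit of moment matching for populations of coins \cite{TKV}. Its proof depends on the order structure of the line. A product of step polynomials would serve in $n$ dimensions, but its degree grows with $n$. The next section removes that dependence.

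\section{\label{sec:Chunks}Unshuffling general chunks}

\subsection{Problem}

Now let chunks be bit strings of length at most $L$, with $M\le L$ and $0<\eps\le1/2$. Call a class $\mathcal P$ of laws \emph{learnable} if it has a deterministic statistical query learner \cite{Kearns} of the following kind. Given $\eps$, the learner adaptively asks for the values $p(\phi)$ of $T$ tests and outputs a law $q$. If $p\in\mathcal P$ and every answer is correct to within $\tau$, then $\dtv(p,q)\le\eps$. Here $T$ and $1/\tau$ are $(L/\eps)^{O(1)}$. Whatever the answers, the same bound applies to the time needed to run the learner, evaluate its tests, sample from $q$, and evaluate $q$ at a point.

For example, estimating individual probabilities learns any law on a known set of $L^{O(1)}$ values. Estimating the frequencies of consecutive byte pairs at each position learns any Markov chain of bytes, with transitions that may depend on position.

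An algorithm has \emph{budget} $Q$ if it runs in time $e^Q$ and needs only moments of degree at most $Q$, each to within $e^{-Q}$. Applying Lemma 1 with fresh messages for each request implements it with $\exp(O(Q\log(MQ)))$ messages and time, and failure probability at most $e^{-Q}$.\footnote{Eigenspaces and convex programs below are computed numerically. Every use has slack, so polynomially many bits of precision suffice.}

We shall match the moments of $\mu$ by a measure with few atoms, show that such a measure must be close to $\mu$, and round it to exactly $M$ points. Finally we choose tests for which distance between points reflects total variation.

\subsection{Comparing moments}

The first step is a polynomial that detects whether any coordinate is large. Its starting point is the probabilistic polynomial for Boolean OR \cite{BRS,Tarui}. Our inputs are real, however, and many coordinates may lie near a threshold. We also need the output to stay in $[0,1]$ on ambiguous inputs. Both difficulties are handled by using many thresholds and sampling more sparsely at the lower ones.

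\head{Lemma 4}
Let $K\ge8$ and $Z\subset[0,1]^n$, with $n,|Z|\le K$. There is a polynomial $g$ of size $O(\log^{10}K)$ such that $g(Z)\subseteq[0,1]$ and, for $x\in Z$,
\begin{align*}
\|x\|<1/4&\ \Longrightarrow\ g(x)\ge1-1/K,\\
\|x\|\ge3/4&\ \Longrightarrow\ g(x)\le1/K.
\end{align*}

\head{Proof}
We may increase $K$ to exceed any fixed constant. Put $J:=\lfloor\log_2K\rfloor+1$ and $R:=\lceil60\log K\rceil$. For $0\le j\le J$ define
\[
t_j:=\frac14+\frac j{2J},\qquad n_j(x):=|\{i:x_i\ge t_j\}|.
\]
Call $x$ \emph{loud} if $\max_j2^{j-J}n_j(x)\ge1$, and \emph{quiet} otherwise. Points with $\|x\|\ge3/4$ are loud.

Consider the integer triples $\theta=(j,h,\rho)$ with $j\in[J]$, $J-j\le h\le J$ and $\rho\in[R]$. Their number is $P=O(\log^3K)$. For each $\theta$ and $i\in[n]$, draw an independent Poisson variable $N_{\theta i}$ with mean $2^{-h}$. We claim that with positive probability all of the following hold, where $j$ is the first entry of $\theta$.
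\begin{enumerate}
\item For every $\theta$, we have $\sum_iN_{\theta i}\le K^2$.
\item For every loud $x\in Z$, some $\theta$ satisfies
\[
\sum_{i:\,x_i\ge t_j}N_{\theta i}=\sum_{i:\,x_i\ge t_{j-1}}N_{\theta i}=1.
\]
\item For every quiet $x\in Z$ and every $\theta$,
\[
\sum_{i:\,x_i\ge t_{j-1}}N_{\theta i}\le R-1.
\]
\end{enumerate}

By Markov's inequality, 1) fails with probability at most $P/K$.

For 2), choose $j$ maximizing $2^{j-J}n_j(x)$. Since $2^{-J}n<1$, we have $j\ge1$, and maximality gives $n_{j-1}(x)\le2n_j(x)$. Take $h:=\lfloor\log_2n_j(x)\rfloor$, which lies in $[J-j,J]$, and put $\lambda:=2^{-h}n_j(x)\in[1,2)$. The coordinates at or above $t_j$ have total Poisson mean $\lambda$, and those in $[t_{j-1},t_j)$ have total mean at most $\lambda$. Each $\rho$ thus succeeds with probability at least $\lambda e^{-2\lambda}>1/30$. Hence 2) fails with probability at most $Ke^{-R/30}\le1/K$.

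The sum in 3) is Poisson with mean at most $2^{j-J}n_{j-1}(x)<2$. So 3) fails with probability $O(KPe^{-R})$. This proves the claim, and we fix such an outcome.

Let $\eta:=K^{-(4R+4)P-3}$, and let $s_j$ be a step polynomial from $t_{j-1}$ to $t_j$ with error $\eta$. Define
\begin{align*}
Y_\theta(x)&:=\sum_iN_{\theta i}\,s_j(x_i),\\
\psi(y)&:=(1-y)^2(1-y/R)^{2R},\\
g(x)&:=\prod_\theta\psi(Y_\theta(x)).
\end{align*}
By 1), on $Z$ we have $0\le Y_\theta\le K^2$, and so $0\le\psi(Y_\theta)\le K^{4R+4}$.

If $x$ is loud, the triple in 2) has $|Y_\theta(x)-1|\le K^2\eta$. Its factor is at most $K^2\eta$, which outweighs all the others:
\[
0\le g(x)\le K^2\eta\,K^{(4R+4)P}=1/K.
\]
If $x$ is quiet, 1) and 3) give $Y_\theta(x)\le R$ for every $\theta$. On $[0,R]$ we have $\psi(y)\le(|1-y|e^{-y})^2\le1$, so $g(x)\in[0,1]$. If $\|x\|<1/4$, then every $Y_\theta(x)\le K^2\eta$. Since $\psi(y)\ge1-4y$ for $0\le y\le1/4$, we get $g(x)\ge1-4PK^2\eta\ge1-1/K$.

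Finally, $\log(1/\eta)=O(\log^5K)$, so $s_j$ and $Y_\theta$ have size $O(\log^6K)$. Each factor of $g$ has size $O(\log^7K)$, and there are $P$ factors. $\Box$

\head{Lemma 5}
Let $K\ge8$, $0<\alpha\le1$ and $S\subseteq Z\subset[-1,1]^n$, with $|Z|\le K$ and $n$ arbitrary. Let $F$ be the set of points of $Z$ at distance more than $\alpha$ from $S$. There is a polynomial $f$ of size $O(\alpha^{-1}\log^{20}K)$ with $f(Z)\subseteq[0,1]$, $f\ge1-1/K$ on $S$, and $f\le1/K$ on $F$.

\head{Proof}
A constant works if $S$ or $F$ is empty. Otherwise, any $v\in S$ and $y\in F$ differ by more than $\alpha$ in some coordinate. A step polynomial in that coordinate, or one minus it, gives $u_{vy}:[-1,1]^n\to[0,1]$ of size $O(1/\alpha)$ with $u_{vy}(v)\le1/8$ and $u_{vy}(y)\ge7/8$.

For each $v$, apply Lemma 4 to the image of $Z$ under $(u_{vy})_{y\in F}$. The composite polynomial $b_v$ maps $Z$ into $[0,1]$, with $b_v(v)\ge7/8$ and $b_v\le1/8$ on $F$. Apply Lemma 4 again, to the image of $Z$ under $(b_v)_{v\in S}$, and let $f$ be one minus the composite. The size bound follows from Appendix \ref{sec:Poly}. $\Box$

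\medskip
Write $r(\alpha,K):=\lceil C\alpha^{-1}\log^{20}K\rceil$, with the absolute constant $C$ chosen so that these polynomials have size at most $r(\alpha,K)-1$.

\head{Theorem 2}
Let $\mu,\nu$ be probability measures on $[-1,1]^n$ whose supports together contain at most $K$ points, where $K\ge8$. Let $0<\alpha\le1$ and $r:=r(\alpha,K)$. If their moments of degree at most $r$ agree to within $e^{-r}/K$, then there is a coupling of $x\sim\mu$ and $y\sim\nu$ with
\[
\mathbb P(\|x-y\|>\alpha)\le3/K.
\]

\head{Proof}
Let $Z$ be the union of the supports. For $S\subseteq Z$, take $F$ and $f$ from Lemma 5. Then
\[
\mu(S)\le\mu(f)+\frac1K\le\nu(f)+\frac2K\le\nu(Z\setminus F)+\frac3K.
\]
Here $Z\setminus F$ is the closed $\alpha$-neighborhood of $S$. By max-flow min-cut (the finite case of Strassen's theorem \cite{Strassen}), these inequalities give the coupling. $\Box$

\medskip
Earlier moment comparisons for $K$ atoms typically use degree $2K-1$ and allow arbitrarily small $\alpha$ \cite{WuYang}, while those for general measures deteriorate with dimension \cite{TKV}. On the Boolean cube, degree $O(\log K)$ suffices \cite{WY}.

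\subsection{Fitting moments}

In this subsection $\mu$ is any probability measure on $[-1,1]^n$ with at most $M$ atoms. We use the following result of Diakonikolas and Kane \cite{DK}.

\head{Cover theorem}
Let $V$ be a space of homogeneous polynomials of degree $d$ on $\mathbb R^k$, of codimension at most $M$. Let $0<\gamma\le1\le\rho$ and $\delta\le(\gamma/(2\rho Mdk))^{C'd}$, where $C'$ is a large constant. Write $\|f\|_2$ for the Euclidean norm of the symmetric coefficient tensor of $f$. Then
\[
\{x:\|x\|_2\le\rho,\ |f(x)|\le\delta\|f\|_2\text{ for all }f\in V\}
\]
has a Euclidean $\gamma$-cover with $(2\rho dM/\gamma)^{O(d^2M^{1/d})}$ points. It can be computed in time polynomial in this bound and $k^d$.

\medskip
We also use a standard observation. Let $y$ be a vector of polynomials and $G:=\int yy^{\mathsf T}d\mu$, so that $G$ has rank at most $M$. Let $\hat G$ be symmetric and within $\eta$ of $G$ in operator norm. Let $U$ be spanned by its top $M$ eigenvectors, or be the whole space if that is smaller. Every unit vector $u\perp U$ satisfies $u^{\mathsf T}Gu\le2\eta$. Consequently each atom $v$ of weight at least $\gamma$ satisfies
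\begin{equation}
\label{eq:Subspace}
\operatorname{dist}_2(y(v),U)\le\sqrt{2\eta/\gamma}.
\end{equation}

\head{Lemma 6}
For $0<\gamma\le1/2$, one can list $(M/\gamma)^{O(\log^2M)}$ points of $[-1,1]^n$ so that every atom of weight at least $\gamma$ is within $\gamma$ of a listed point. The budget is $O(\log n+\log^2M\log(M/\gamma))$, and the moments used have degree at most $2\lceil\log_2M\rceil$.

\head{Proof}
Call the atoms in question \emph{heavy}. Apply \eqref{eq:Subspace} with $y(v)=v$ to get a space $U$ of dimension at most $M$ within $\gamma/(5M)$ of every heavy atom.

In polynomial time we can find $I\subseteq[n]$ with $|I|\le M$ and a matrix $E$ with entries in $[-2,2]$ such that $u=Eu_I$ for all $u\in U$. Indeed, from a basis matrix of $U$ choose a nonsingular square submatrix whose absolute determinant cannot be more than doubled by exchanging one row, and apply Cramer's rule. (This is an approximate barycentric spanner \cite{AK}.) Each heavy atom then satisfies
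\[
\|v-Ev_I\|\le(2M+1)\gamma/(5M)\le\gamma/2.
\]

Now take $d:=\lceil\log_2M\rceil$ and apply \eqref{eq:Subspace} to $y(v)=(1,v_I)^{\otimes d}$ in the space of symmetric tensors. The orthogonal complement of the resulting subspace is a space $V$ as in the cover theorem. Moment precision $(\gamma/M)^{O(d)}$ makes $\delta$ small enough, with $\rho=\sqrt{M+1}$, to obtain a $\gamma/(4M)$-cover of the heavy points $(1,v_I)$. Drop the first coordinate, apply $E$, and clip to the cube. $\Box$

\medskip
To apply Theorem 2, we need a matching measure whose number of atoms does not grow with the precision.

\head{Lemma 7}
Let $r\ge\log_2M$ be an integer and $0<\beta<1$. One can find a probability measure $\nu$ on $[-1,1]^n$ with at most $M+1$ atoms whose moments of degree at most $r$ are within $\beta$ of those of $\mu$. The budget is
\[
O\big(\log^2M\,(r\log(2n)+\log(M/\beta))\big),
\]
and the moments used have degree at most $2r$.

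\head{Proof}
Let $y$ list the $D\le(n+1)^r$ monomials of degree at most $r$. On the cube, $\|y(v)\|_2\le\sqrt D$ and $\|y(v)-y(v')\|_2\le r\sqrt D\|v-v'\|$. Put $\gamma:=\beta/(20rM\sqrt D)$. By \eqref{eq:Subspace}, find $U$ of dimension at most $M$ within $\beta/10$ of $y(v)$ for every heavy atom $v$.

Run Lemma 6 and keep the points $c$ with $\operatorname{dist}_2(y(c),U)\le\beta/5$. Every heavy atom is still within $\gamma$ of a kept point. Moving each heavy atom to such a point, and the other atoms to any kept point, changes $\mu(y)$ by at most $(r+2M)\gamma\sqrt D\le\beta/5$.

Let $\hat y$ estimate $\mu(y)$ to within $\beta/10$, and let $z(c)$ be the projection of $y(c)$ on $U$. We have shown that the convex hull of the $z(c)$ comes within $\beta/2$ of $\hat y$. Use convex programming to find a point of this hull within $3\beta/5$ of $\hat y$. Since $\dim U\le M$, Carath\'eodory's procedure expresses it as a convex combination of at most $M+1$ of the $z(c)$. Give the corresponding points $c$ these weights. Then
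\[
\|\nu(y)-\mu(y)\|_2\le\beta/5+3\beta/5+\beta/10<\beta.\quad\Box
\]

\subsection{Finding $M$ points}

The weights of $\nu$ need not be multiples of $1/M$. Rounding them separately can create a surplus in one place and a deficit far away. We instead pass remainders along a tree, as in algorithms for capacitated centers \cite{KS}.

\head{Lemma 8}
Let $\mu=M^{-1}\sum_m\delta_{v_m}$ on $[-1,1]^n$. With budget $\eps^{-1}\log^{O(1)}(nM/\eps)$, one can find $u_1,\dots,u_M$ such that $\max_m\|v_m-u_{\pi(m)}\|\le\eps$ for some permutation $\pi$. If distinct points among the $v_m$ are at least a given $\Delta\le1$ apart, budget $\Delta^{-1}\log^{O(1)}(nM/\eps)$ suffices.

\head{Proof}
Take $\alpha:=\eps/15$ and $K:=100M^3$. Obtain $\nu$ from Lemma 7 with $r=r(\alpha,K)$ and $\beta=e^{-r}/K$. Rescale so that each $v_m$ has unit mass, and put
\[
a:=M\nu,\qquad\delta:=3M/K,\qquad\delta':=(M+3)\delta.
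\]
Note that $4(M+1)\delta'<1$. By Theorem 2, all but $\delta$ of the mass of the $v_m$ can be transported to $a$ over distances at most $\alpha$.

Discard the atoms with $a$-mass at most $\delta$. Every remaining atom receives some mass in this transport, and so is within $\alpha$ of some $v_m$. The total mass not transported to remaining atoms is at most $(M+2)\delta<1$. Scale up the shipments of each $v_m$ to total $1$, and let $a^*$ be the measure received. We do not know $a^*$, but on the remaining atoms $\|a-a^*\|_1\le\delta'$.

Choose a maximal set of remaining atoms at pairwise distances more than $4\alpha$, and call them \emph{centers}. Assign each remaining atom to a nearest center, forming \emph{cells} of radius at most $4\alpha$. A cell contains all remaining atoms within $2\alpha$ of its center. It therefore receives the whole shipment of some $v_m$, and has $a^*$-mass at least $1$.

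Join centers at distance at most $10\alpha$. The shipments of any one $v_m$ go to cells in one component, so each component has integer $a^*$-mass. Choose a rooted spanning tree in each component. Let $A(c)$ and $A^*(c)$ be the $a$-mass and $a^*$-mass of the cells in the subtree at $c$. Define
\begin{align*}
\hat A(c)&:=\lfloor A(c)+\delta'\rfloor,\\
k(c)&:=\hat A(c)-\sum_{c'\text{ child of }c}\hat A(c').
\end{align*}
We output $k(c)$ copies of each center $c$.

The remainder $e(c):=A^*(c)-\hat A(c)$ lies in $[-2\delta',1)$ and vanishes at roots. Hence $\sum_ck(c)=M$. Moreover,
\[
k(c)=a^*(\text{cell of }c)-e(c)+\sum_{c'\text{ child of }c}e(c')>-1,
\]
so the integer $k(c)$ is nonnegative.

Send $\max(e(c),0)$ of the mass of each cell to the parent of its center $c$, and the rest to $c$. This is possible because cells have mass at least $1$. In total, no mass has moved more than $\alpha+4\alpha+10\alpha=\eps$ from its source $v_m$. The resulting measure differs from $k$ by at most $4(M+1)\delta'<1$ in $\ell_1$. Thus for any $S\subseteq[M]$, more than $|S|-1$ output points lie within $\eps$ of $\{v_m:m\in S\}$. Hall's theorem supplies $\pi$.

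For the second assertion, take instead $\alpha:=\Delta/5$ and $K:=\lceil C''M^3/\eps\rceil$ with $C''$ a large constant, and discard atoms as before. Two remaining atoms are within $2\alpha$ exactly when they lie within $\alpha$ of the same point $v$ of the support of $\mu$. This identifies one cluster for each $v$. Its $a^*$-mass is the multiplicity of $v$, which we recover by rounding its $a$-mass.

Apply Lemma 5 on the union of the supports of $\mu$ and $\nu$, with $S$ consisting of $v$ and its cluster. Then $f\le1/K$ at all other points of $\mu$ and on all other clusters. The polynomial $f(x)(x_i-v_i)$ has size at most $r$. Its $\mu$-integral has modulus at most $2/K$, so its $\nu$-integral has modulus at most $3/K$. The discarded atoms have total $\nu$-mass $O(M/K)$, and it follows that
\[
\sum_{x\text{ in the cluster}}\nu(\{x\})(x_i-v_i)=O(M/K)
\]
for every $i$. The cluster has $\nu$-mass at least $1/(2M)$. Its barycenter is therefore within $O(M^2/K)\le\eps$ of $v$. Output the barycenters with their multiplicities. $\Box$

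\subsection{Finding the laws}

It remains to choose tests. For later use, allow arbitrary weights in place of $1/M$ in \eqref{eq:Mu}.

\head{Lemma 9}
Let $p_1,\dots,p_M$ belong to a learnable class. With budget $O(\log^3(L/\eps))$, using moments of degree at most $2\lceil\log_2M\rceil$ for adaptively chosen tests, one can list laws so that every $p_m$ of weight at least $\eps/M$ is within $\eps$ of a listed law.

\head{Proof}
Put $\gamma:=\min(\tau/(2T),\eps/M)$, and let $\Lambda$ be the list bound in Lemma 6, which does not depend on $n$. We maintain at most $\Lambda$ \emph{histories}, each a sequence of $t$ answers to the learner. The invariant is that for every $p_m$ in question, some history answers each of its own tests to within $2t\gamma$ of the value under $p_m$. At $t=0$ the empty history suffices.

Collect all tests asked along the current histories, including the next test of each. There are at most $T\Lambda$ of them. Apply Lemma 6 to these tests. For each listed point $c$, choose one history whose answers are within $(2t+1)\gamma$ of the corresponding coordinates of $c$, if there is one. Extend it by the coordinate of $c$ for its next test.

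If $\|c-v(p_m)\|\le\gamma$, such a history exists, and its extension is within $(2t+2)\gamma$ of the values under $p_m$. This preserves the invariant. After $T$ rounds, list the learner's outputs. $\Box$

\medskip
Run Lemma 9 with accuracy $\eps'$. Following the minimum distance method \cite{Yatracos}, take as new tests the indicators of the sets $\{x:q(\{x\})>q'(\{x\})\}$ for all listed $q,q'$. Their number satisfies $\log n=O(\log^3(L/\eps'))$. For listed laws, $\|v(q)-v(q')\|=\dtv(q,q')$. So for any $p,p'$ within $\eps'$ of the list,
\begin{equation}
\label{eq:Metric}
0\le\dtv(p,p')-\|v(p)-v(p')\|\le4\eps'.
\end{equation}

Estimate each $v(q)$ to within $\eps'$ by sampling from $q$. \emph{Decode} a point $u$ as the listed law $q$ whose estimate is nearest to $u$. Suppose that $p$ is within $\eps'$ of the list and $\|u-v(p)\|\le\eps'$. Then some estimate is within $3\eps'$ of $u$, so the decoded law has $\|v(q)-v(p)\|\le5\eps'$. By \eqref{eq:Metric},
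\begin{equation}
\label{eq:Decode}
\dtv(p,q)\le9\eps'.
\end{equation}
We can now prove the main result.

\head{Theorem 3}
Let $p_1,\dots,p_M$ belong to a learnable class of laws on strings of length at most $L$, with $M\le L$ and $0<\eps\le1/2$. Suppose each message consists of one independent chunk from each law, with visible boundaries and in arbitrary order. Each of the following holds with probability at least $9/10$.
\begin{enumerate}
\item An $\eps$-reconstruction can be found with $\exp(\eps^{-1}\log^{O(1)}(L/\eps))$ messages and time.
\item If $\Delta\in[\eps,1]$ is given and any two laws are either equal or at least $\Delta$ apart in total variation, then $\exp(\Delta^{-1}\log^{O(1)}(L/\eps))$ messages and time suffice.
\item With the hypothesis and resources of 2), one can find a rule that recovers the entire order of a new uniformly shuffled message, up to one fixed relabeling of types, with probability within $\eps$ of that of the best rule that knows the laws.
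\end{enumerate}

\head{Proof}
Choose tests as above with $\eps':=\eps/9$, apply Lemma 8 with accuracy $\eps'$, and decode the $M$ points. By \eqref{eq:Decode} the result is an $\eps$-reconstruction. In case 2), \eqref{eq:Metric} shows that distinct points $v(p_m)$ are at least $\Delta/2$ apart, so the second assertion of Lemma 8 applies. Lemma 1 converts the budgets into the stated bounds.

For 3), reconstruct with accuracy $\eps/(2M)$. Assign the chunks of a new message to the laws $q_m$ so as to maximize the likelihood, which is a weighted bipartite matching problem. This rule is optimal when the $q_m$ are the true laws. After relabeling, the joint laws of order and message under the $p_m$ and under the $q_m$ are at distance at most $\eps/2$. Every rule therefore has success probabilities within $\eps/2$ in the two models, and the claim follows. $\Box$

\subsection{\label{sec:Remarks}Remarks}

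Distinct patterns of conserved and uniformly random symbols give laws at least $1/2$ apart. So for the model of \cite{Huntsman} with visible boundaries and any fixed alphabet, 2) and 3) apply to every template, without conserved prefixes.

Taking accuracy $\eps/M$ in 2) also learns the whole Poisson multinomial distribution properly, in time quasipolynomial in $M$, $k$ and $1/\eps$, when $\Delta$ is constant. We make no such claim without separation: 1) controls each summand, and the $M$ errors may add.

Constant separation does not make the cost polynomial. The following argument uses an orthogonal expansion of the kind studied in \cite{HNW}.

\head{Proposition}
For large $M$, reconstruction with $\eps=1/30$ requires $\exp(\Omega(\log^2M))$ messages in the worst case, even if $|\mathcal X|=O(\log M)$ and distinct laws are at least $1/10$ apart.

\head{Proof}
Let $D:=2\lfloor(\log_2M)/4\rfloor$. Choose random nested binary linear codes $\mathcal C\subset\mathcal C'$ of length $D$ and dimensions $D/2-1$ and $D/2$. The binary entropy of $1/10$ is below $1/2$. By a union bound, for large $D$ we may therefore assume that $\mathcal C'$ and $\mathcal C^\perp$ both have minimum distance at least $D/10$.

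On $\mathcal X=[D]\times\{\pm1\}$, let $p_c$ have density $1+h_c$ relative to the uniform law, where $h_c(i,b):=(-1)^{c_i}b$. For $c\in\mathcal C'$ these laws are at least $1/10$ from each other and from the uniform law. Form one format from $\mathcal C$ and another from $\mathcal C'\setminus\mathcal C$, padding each with uniform laws. They have no common $1/30$-reconstruction.

The density of a shuffled message $z$ is $\sum_Sg_S(z)$. Here $S$ ranges over subsets of the chosen coset, and $g_S$ is the average of $\prod_{c\in S}h_c(z_{\iota(c)})$ over injections $\iota:S\to[M]$. By Newton's identities, the total over $|S|=j$ is determined by the tensors $\sum_ch_c^{\otimes i}$ for $i\le j$. The dual distance makes these the same for both cosets when $j<D/10$.

Injections with different images give orthogonal functions bounded by $1$. So for $|S|=j\le M^{1/4}$, the $L^2$ norm of $g_S$ is at most $\binom Mj^{-1/2}\le M^{-3j/8}$. There are at most $M^{j/4}$ such sets. The two message laws are thus at distance at most $\sum_{j\ge D/10}M^{-j/8}=\exp(-\Omega(\log^2M))$. $\Box$

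\medskip
Some information about boundaries is necessary for Theorem 3. Consider a format with the constant chunk $0$ and a chunk uniform on $\{001,100\}$. Consider another with the constant chunk $00$ and a chunk uniform on $\{01,10\}$. After uniform shuffling and concatenation, both give the uniform law on $\{1000,0100,0010,0001\}$.

The powers of the logarithm in our upper bounds are large, and we do not suggest that the algorithms are practical. We do not know whether degree $O(\alpha^{-1}\log K)$ suffices in Theorem 2.

\section{\label{sec:Sync}Synchronization and mixture problems}

In \cite{Huntsman}, unshuffling is also posed as synchronization from noisy permuted copies of a template, including a variant in which only a few permutations occur. Theorem 2 lets us remove Gaussian noise in that variant without knowing any chunk lengths.

\head{Corollary 1}
Let $x\in[-1,1]^L$, and let $\Pi$ be a random permutation matrix with an unknown law supported on at most $H\ge2$ matrices. Suppose we observe independent copies of $y=\Pi x+\xi$, where $\xi\sim N(0,\sigma^2I)$ is independent of $\Pi$ and $\sigma>0$ is known. Using
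\[
\exp\big(\eps^{-1}\log^{O(1)}(HL(2+\sigma)/\eps)\big)
\]
samples and time, one can find, with probability at least $9/10$, a measure with at most $H+1$ atoms that has a coupling with $\Pi x$ in which all coordinates agree to within $\eps$ except with probability $\eps$.

\head{Proof}
The Hermite product $\prod_i\sigma^{k_i}\mathrm{He}_{k_i}(y_i/\sigma)$ is an unbiased estimator of $\mathbb E\prod_i(\Pi x)_i^{k_i}$. For total degree $j$, its second moment is at most $(1+j\sigma^2)^j$. Empirical means and Chebyshev's inequality therefore take the place of Lemma 1. Apply Lemma 7 with $M=H$, and Theorem 2 with $\alpha=\eps$ and $K=\lceil4H/\eps\rceil$. $\Box$

\medskip
This recovers the clean messages approximately, but does not locate their chunk boundaries. It concerns the atoms in the maximum norm. The different task of density estimation for Gaussian location mixtures is treated in \cite{DK,DD}.

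Now suppose instead that a message consists of $r$ independent chunks from a \emph{single} law, itself drawn from a mixture with at most $M$ components. This is the snapshot model for topic mixtures. Known recovery guarantees for discrete laws take $r=2M-1$ with a number of messages exponential in $M$ \cite{RSS,FL}, or take $r$ polynomial in $M/\eps$ \cite{LRSS}. The value $2M-1$ is necessary as $\eps\to0$ \cite{RSS}. At fixed accuracy, far shorter messages suffice.

\head{Corollary 2}
In the snapshot model with components in a learnable class and $M\le L$, messages of $O(\eps^{-1}\log^{20}(M/\eps))$ chunks suffice for the following. With the resources \eqref{eq:Main} and probability at least $9/10$, one can find a mixing measure with at most $M+1$ components at transport distance at most $\eps$ from the true one, where the cost is $\dtv$. The weights and separations are arbitrary.

\head{Proof}
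Applying tests to distinct chunks of a message and multiplying gives bounded unbiased estimators of the moments. Choose tests as for Theorem 3 with $\eps':=\eps/11$. Apply Lemma 7 and Theorem 2 with $\alpha=\eps'$ and $K=\lceil4M/\eps'\rceil$, and decode the atoms. Only moments of degree at most $2r(\alpha,K)$ are used. The components of weight below $\eps'/M$ and the exceptional event of the coupling have total probability at most $2\eps'$. Outside them, \eqref{eq:Decode} bounds the cost by $9\eps'$. $\Box$

\appendices

\section{\label{sec:Poly}Polynomials}

The sum of the absolute values of the coefficients is submultiplicative. Hence the size of a product is at most the sum of the sizes. Similarly, if $g$ has size at most $r$ and each $f_i$ has size at most $r'$, then $g(f_1,\dots,f_n)$ has size at most $r+rr'$.

For $-1\le a<b\le1$ and $0<\eta\le1/8$, a \emph{step polynomial from $a$ to $b$ with error $\eta$} maps $[-1,1]$ into $[0,1]$, is at most $\eta$ on $[-1,a]$, and is at least $1-\eta$ on $[b,1]$. There is one of size
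\[
O\big((b-a)^{-1}\log(1/\eta)\big),
\]
by the following standard construction (see, e.g., \cite{DGJSV}).

Consider the function that equals $1/8$ up to $a$, equals $7/8$ from $b$ on, and is linear in between. Jackson's theorem approximates it to within $1/8$ by a polynomial $f$ of degree $O(1/(b-a))$. Take the probability that a binomial variable with $k=\lceil8\log(1/\eta)\rceil$ trials and success probability $f(x)$ is at least $k/2$. This is a polynomial in $x$ of degree at most $k\deg f$, and Hoeffding's inequality gives the error bounds.

Finally, a polynomial of degree $D\ge1$ bounded by $1$ on $[-1,1]$ has Chebyshev coefficients of modulus at most $2$. The coefficients of $T_j$ have absolute sum at most $3^j$, so the polynomial has size $O(D)$.

\begin{thebibliography}{99}
\bibitem{Huntsman} S. Huntsman, ``Unshuffling fields in data formats,'' arXiv:1910.09964, 2019.
\bibitem{DKT} C. Daskalakis, G. Kamath, and C. Tzamos, ``On the structure, covering, and learning of Poisson multinomial distributions,'' FOCS, 2015.
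\bibitem{DKS1} I. Diakonikolas, D. M. Kane, and A. Stewart, ``The Fourier transform of Poisson multinomial distributions and its algorithmic applications,'' STOC, 2016.
\bibitem{BSR} A. Brahmbhatt, R. Saket, and A. Raghuveer, ``PAC learning linear thresholds from label proportions,'' arXiv:2310.10098, 2023.
\bibitem{DK} I. Diakonikolas and D. M. Kane, ``Small covers for near-zero sets of polynomials and learning latent variable models,'' FOCS, 2020; arXiv:2012.07774.
\bibitem{DKS2} I. Diakonikolas, D. M. Kane, and A. Stewart, ``Properly learning Poisson binomial distributions in almost polynomial time,'' COLT, 2016.
\bibitem{TKV} K. Tian, W. Kong, and G. Valiant, ``Learning populations of parameters,'' NeurIPS, 2017.
\bibitem{Kearns} M. Kearns, ``Efficient noise-tolerant learning from statistical queries,'' \emph{J. ACM}, vol. 45, 1998.
\bibitem{BRS} R. Beigel, N. Reingold, and D. Spielman, ``The perceptron strikes back,'' Structure in Complexity Theory, 1991.
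\bibitem{Tarui} J. Tarui, ``Probabilistic polynomials, AC$^0$ functions and the polynomial-time hierarchy,'' \emph{Theoret. Comput. Sci.}, vol. 113, 1993.
\bibitem{Strassen} V. Strassen, ``The existence of probability measures with given marginals,'' \emph{Ann. Math. Statist.}, vol. 36, 1965.
\bibitem{WuYang} Y. Wu and P. Yang, ``Optimal estimation of Gaussian mixtures via denoised method of moments,'' \emph{Ann. Statist.}, vol. 48, 2020.
\bibitem{WY} A. Wigderson and A. Yehudayoff, ``Population recovery and partial identification,'' FOCS, 2012.
\bibitem{AK} B. Awerbuch and R. Kleinberg, ``Online linear optimization and adaptive routing,'' \emph{J. Comput. System Sci.}, vol. 74, 2008.
\bibitem{KS} S. Khuller and Y. J. Sussmann, ``The capacitated $K$-center problem,'' \emph{SIAM J. Discrete Math.}, vol. 13, 2000.
\bibitem{Yatracos} Y. G. Yatracos, ``Rates of convergence of minimum distance estimators and Kolmogorov's entropy,'' \emph{Ann. Statist.}, vol. 13, 1985.
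\bibitem{HNW} Y. Han and J. Niles-Weed, ``Approximate independence of permutation mixtures,'' preprint, 2024.
\bibitem{DD} Do Ngoc Tuan and Dao Quang Hiep, ``Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures,'' arXiv:2611.36890, 2026.
\bibitem{RSS} Y. Rabani, L. J. Schulman, and C. Swamy, ``Learning mixtures of arbitrary distributions over large discrete domains,'' ITCS, 2014.
\bibitem{FL} Z. Fan and J. Li, ``Efficient algorithms for sparse moment problems without separation,'' COLT, 2023.
\bibitem{LRSS} J. Li, Y. Rabani, L. J. Schulman, and C. Swamy, ``Learning arbitrary statistical mixtures of discrete distributions,'' STOC, 2015.
\bibitem{DGJSV} I. Diakonikolas, P. Gopalan, R. Jaiswal, R. A. Servedio, and E. Viola, ``Bounded independence fools halfspaces,'' \emph{SIAM J. Comput.}, vol. 39, 2010.
\end{thebibliography}

\end{document}
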